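# A sharp quadratic threshold for strongly convergent modifications of split feasibility iterations in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In infinite dimensions the CQ algorithm has to be modified if it is to converge in norm. We determine how small the modification can be. Its size is measured by the $\psi$-variation of the modified sequence relative to the exact orbits, where $\psi$ is nondecreasing; for $\psi(t)=t$ this is the sum of the norms of the corrections. For methods that see the constraint set through finitely many projections per step, norm convergence with finite $\psi$-variation can be guaranteed if and only if $\psi(t)=O(t^2)$ as $t\to0$. The negative half holds almost surely for randomized methods, already for one convex set and one linear equation. In particular, no such method can guarantee norm convergence by adaptively chosen summable perturbations. For metric projections and suitable parameters, the damped scheme of Khan, Abbas and Shehu attains the optimal exponent $2$.

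*Mathematics Subject Classification.* 47H09, 47J25, 65K05, 90C25.

*Key words and phrases.* Split feasibility problem, strong convergence, summable perturbations, superiorization, quadratic variation, Hilbert space.

## 1. Introduction

Throughout, $A:H_1\to H_2$ is a bounded linear operator between real Hilbert spaces, and $C\subset H_1$, $Q\subset H_2$ are closed and convex. The split feasibility problem of Censor and Elfving [10] asks for a point of $\Gamma:=C\cap A^{-1}(Q)$, which we assume nonempty. The basic iteration is $x_{n+1}=Ux_n$, where

$$U=\big(\beta I+(1-\beta)P_C\big)\big(I-\gamma A^*(I-P_Q)A\big),\qquad 0\le\beta<1,\quad 0<\gamma\|A\|^2<2. \tag{1.1}$$

For $\beta=0$ this is Byrne's CQ algorithm [8]. For $\beta>0$ it is the scheme of Chang *et al.* [11] with constant weights and with metric projections as the mappings. The iterates converge weakly. Norm convergence can fail, as Hundal [14] showed; see [5] for simpler examples and [18] for the Douglas–Rachford algorithm.

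Khan, Abbas and Shehu [15] asked whether the scheme of [11] can be modified so as to converge strongly without a compactness assumption. Their answer is a damping of Halpern type [13]. For projections it reads as follows.

**Theorem 1.1.** [15] *Let $0<\beta<1$ and $0<\gamma\|A\|^2<1$, and let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then the sequence*

$$x_{n+1}=U\big((1-\alpha_n)x_n\big) \tag{1.2}$$

*converges strongly to a point of $\Gamma$.*

Unless the limit is $0$, the displacements $\alpha_nx_n$ are not summable. Summable perturbations are the ones allowed in the superiorization methodology [7, 9], and they are known to preserve strong convergence when it is present [1, 2]. Whether they can create it is a different matter. If their sum is bounded in advance they cannot, as one sees by rescaling Hundal's example. But an adaptive rule may spend any finite amount, and for each individual problem a single correction would be enough.

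To state the problem precisely we need two definitions. A *gauge* is a nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$.

**Definition 1.1.** Let $U$ be nonexpansive and let $\{x_n\}$ be any sequence. For $n<m$ put $D(n,m):=\|x_m-U^{m-n}x_n\|$. The *$\psi$-deviation* of $\{x_n\}$ from $U$ is

$$V_\psi:=\sup\Big\{\sum_{i=1}^{l}\psi\big(D(n_{i-1},n_i)\big):\ 1\le n_0<n_1<\dots<n_l\Big\}.$$

We write $V_p$ when $\psi(t)=t^p$. For $U=I$ this is the usual $p$-variation, denoted by $\operatorname{Var}_p$.

The quantity $D(n,m)$ is the one used to define almost-orbits [16]. Nonexpansiveness gives $D(n,m)\le\sum_{k=n}^{m-1}\|x_{k+1}-Ux_k\|$, and hence

$$V_1=\sum_n\|x_{n+1}-Ux_n\|.$$

For $p>1$ the supremum over partitions prevents a large correction from being hidden by spreading it over many steps.

**Definition 1.2.** Fix $A$ and $Q$, with $H_1$ separable, and let $\mathcal C$ be the class of closed convex sets that meet $A^{-1}(Q)$. A *method* draws a seed $\omega$ uniformly from $[0,1]$ and successively asks for $P_Cq_1,P_Cq_2,\dots$. Each query $q_k$ is a Borel function of $\omega$ and the previous answers. After $\nu_n$ answers, where $\nu_1\le\nu_2\le\cdots$, the method outputs $x_n$. Whether $\nu_n=k$, and the value of $x_n$ in that case, are Borel functions of $\omega$ and the first $k$ answers. We require that every $\nu_n$ be almost surely finite for every $C\in\mathcal C$.

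Thus memory, query points and the number of projections per step are unrestricted. Deterministic methods are included.

**Question.** For which gauges $\psi$ can a method guarantee both norm convergence and $V_\psi<\infty$?

We show that in infinite dimensions the answer is: exactly those with $\psi(t)=O(t^2)$ as $t\to0$.

- If this condition fails, then for any countable family of methods there is one problem, with $A$ of rank one, on which each method almost surely either fails to converge in norm or has $V_\psi=\infty$ (Theorem 3.1). Methods that always converge have infinite deviation even on a problem for which no modification was needed.
- If $\gamma\|A\|^2\le1$, the scheme (1.2) with $\alpha_n=2/(n+2)$ has $V_2<\infty$ (Theorem 3.2). So the modification proposed in [15] has the least possible order.
- The exponent $2$ can be attained for every nonexpansive $U$ with a fixed point, by corrections made at arbitrarily sparse times (Theorem 3.3).

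The counterexamples in [5, 14, 18] concern particular algorithms. To our knowledge, neither the lower bound for arbitrary adaptive modifications nor the threshold has appeared before.

Several ingredients are borrowed. Turning a vector through a right angle by many small projections underlies Hundal's construction. Hiding information in unexplored coordinates goes back to Nemirovsky and Yudin [17]. The contrast between $\sum r_j$ and $\sum r_j^2$ for orthogonal moves is the source of the lower bound for convex body chasing in [12]. Parameters of order $2/n$ were used in [19]. Theorem 3.3 applies the shrinking projections of [20], which are related to the principle in [3], to long pieces of orbits.

## 2. Preliminaries

We use the following standard facts [4]. An averaged mapping is nonexpansive, and if it has a fixed point, each of its orbits converges weakly to one. The mapping (1.1) is averaged and $\operatorname{Fix}U=\Gamma$.

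The first lemma is the usual proximal gradient inequality; compare [6, Lemma 2.3].

**Lemma 2.1.** *Let $U$ be given by (1.1) with $\gamma\|A\|^2\le1$. Put $F(x)=\gamma\, d(Ax,Q)^2+h(x)$, where $h=\frac{1-\beta}{\beta}d(\cdot,C)^2$ if $\beta>0$, and $h$ is the indicator function of $C$ if $\beta=0$. Then for all $y,w\in H_1$ and $k\ge1$,*

$$F(Uy)+\|Uy-w\|^2\le F(w)+\|y-w\|^2, \tag{2.1}$$

$$\|U^kw-w\|^2\le kF(w). \tag{2.2}$$

*Proof.* The function $\varphi=\gamma\,d(A\,\cdot,Q)^2$ is convex and has a $2$-Lipschitz gradient. The point $Uy$ minimizes
$$\Phi(w)=h(w)+\varphi(y)+\langle\nabla\varphi(y),w-y\rangle+\|w-y\|^2 .$$
We have $F\le\Phi\le F+\|\cdot-y\|^2$ and, by strong convexity, $\Phi(Uy)+\|Uy-w\|^2\le\Phi(w)$. This gives (2.1). Applying it with $y=w,Uw,\dots,U^{k-1}w$ gives (2.2). □

**Lemma 2.2.** *Let $\psi$ be a gauge with $\limsup_{t\to0}\psi(t)/t^2=\infty$, and let $\eta>0$. There are $t_j>0$ with $\sum t_j^2\le\eta$ and $\sum\psi(t_j)=\infty$.*

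*Proof.* For each $k\ge1$ choose $t>0$ with $t^2\le2^{-k}\eta$ and $\psi(t)\ge2^kt^2/\eta$, and repeat it $\lfloor2^{-k}\eta/t^2\rfloor$ times. This group contributes at most $2^{-k}\eta$ to the first sum and at least $1/2$ to the second. □

The rest of this section concerns the *model problem*

$$H_1=X:=\ell^2\times\mathbb R,\qquad H_2=\mathbb R,\qquad A(z,s)=s,\qquad Q=\{0\}. \tag{2.3}$$

For $C\in\mathcal C$, the symbol $U_C$ denotes either the mapping (1.1), with $\beta,\gamma$ fixed, or the Douglas–Rachford mapping. These are, respectively,

$$(z,s)\mapsto\beta\,(z,(1-\gamma)s)+(1-\beta)P_C(z,(1-\gamma)s),\qquad (z,s)\mapsto(0,s)+P_C(z,-s). \tag{2.4}$$

In both cases $U_C$ is averaged and has fixed points, and every fixed point $(z,s)$ satisfies $(z,0)\in C$.

We construct sets $C$ from half-spaces of $\ell^2$, which we call *cuts*. Let $\{e_i\}$ be the canonical basis of $\ell^2$.

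**Definition 2.1.** A *list* is a finite or infinite sequence of cuts $L_k$ with weights $\varepsilon_k\in(0,1]$. Its cuts are grouped into blocks. Different blocks use disjoint sets of coordinates, and each block is of one of two kinds.

(a) A *screen* uses one coordinate $i$. It consists of the single cut $\{z:z_i\ge2^{-k}\}$, where $k$ is the position of that cut in the list. Its *centre* is $2^{-k}e_i$.

(b) A *spiral of radius* $r>0$ uses distinct coordinates $i_0,i_1,\dots$, and its centre is $c=re_{i_0}$. Put $f_0=-e_{i_0}$ and $f_l=e_{i_l}$ for $l\ge1$. The $l$-th *turn* of the spiral consists of the $N_l=2^{l+3}$ cuts

$$\{z:\langle z-c,\,-\sin\theta\, f_{l-1}+\cos\theta\, f_l\rangle\ge0\},\qquad \theta=\frac{h\pi}{2N_l},\quad h=1,\dots,N_l. \tag{2.5}$$

A spiral consists of a finite or infinite initial segment of these cuts, ordered by $l$ and then by $h$. Cuts of other blocks may be interspersed.

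We require the squares of the radii in a list to have sum at most $2/3$.

Since $\sum_k4^{-k}=1/3$, the sum of all the centres has norm at most $1$. It belongs to every cut. Therefore $d(z,L_k)\le1+\|z\|$ for all $k$, and

$$g(z):=\sup_k\varepsilon_k\,d(z,L_k),\qquad C:=\{(z,s):s\ge g(z)\}$$

define a nonnegative $1$-Lipschitz convex function and a set $C\in\mathcal C$. For the empty list we take $g=0$.

Each cut (2.5) has an associated *tip*

$$c+\rho\,(\cos\theta\,f_{l-1}+\sin\theta\,f_l).$$

Here $\rho$ starts at $r$ and is multiplied by $\cos(\pi/2N_l)$ at each cut of the $l$-th turn. Before the first cut the tip is $c+rf_0=0$. We record three properties.

- Each tip is the projection of the preceding tip onto the new cut.
- Each tip belongs to its own cut and to all earlier cuts of the spiral. Indeed, the inner product in (2.5) for an earlier cut with angle $\theta'$ equals $\rho\sin(\theta-\theta')$ in the same turn, $\rho\cos\theta\cos\theta'$ in the previous turn, and $0$ in older turns.
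- At the end of the $l$-th turn, coordinate $i_l$ of the tip is

$$\rho\ \ge\ r\Big(1-\frac{\pi^2}{8}\sum_{j\ge1}\frac1{N_j}\Big)\ >\ \frac{3r}4. \tag{2.6}$$

**Definition 2.2.** A *stage* $\sigma$ is a finite list together with a bound $\varepsilon(\sigma)\in(0,1]$. Its function, set and mapping are denoted by $g_\sigma$, $C_\sigma$ and $U_\sigma$. A *continuation* of $\sigma$ is a list that begins with the list of $\sigma$ and whose further weights are at most $\varepsilon(\sigma)$. We use the same word for the resulting set $C$. A stage $\sigma'$ *extends* $\sigma$ if its list is a continuation of $\sigma$ and $\varepsilon(\sigma')\le\varepsilon(\sigma)$.

A property of all continuations of $\sigma$ remains valid for all continuations of an extension.

**Lemma 2.3.** *Let $C$ be a continuation of $\sigma$ and let $q\in X$. Put $y=(\hat z,\hat s)=P_{C_\sigma}q$ and $\delta=\varepsilon(\sigma)(1+\|\hat z\|)$.*

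(i) *If $\hat s\ge\delta$, then $P_Cq=y$.*

(ii) *In every case, $\|P_Cq-y\|^2\le2\delta\|q-y\|+\delta^2$.*

*Proof.* We have $C\subset C_\sigma$ and $g(\hat z)\le\max\{g_\sigma(\hat z),\delta\}$. In case (i) this gives $y\in C$, so $P_Cq=y$. In general it gives $y+(0,\delta)\in C$. Since $P_Cq\in C_\sigma$,
$$\|P_Cq-y\|^2\le\|q-P_Cq\|^2-\|q-y\|^2\le(\|q-y\|+\delta)^2-\|q-y\|^2.\qquad\square$$

We write $z|_B$ for the component of $z$ in the coordinates of a block $B$.

**Lemma 2.4.** *Let $C$ come from a list, and let $U_C(z,s)=(z^+,s^+)$.*

(i) *There is $h\ge0$ such that, for every block $B$, the point $z^+|_B$ lies on the segment from $z|_B$ to its projection onto*
$$\{w:\ d(w,L_k)\le h/\varepsilon_k\ \text{ for all cuts }L_k\text{ of }B\}. \tag{2.7}$$
*The unused coordinates of $z$ are unchanged.*

(ii) *If every block is finite, then every orbit of $U_C$ converges in norm.*

*Proof.* Let $(\hat z,h)$ be the projection onto $C$ that occurs in (2.4). Then $z^+\in[z,\hat z]$, and $\hat z$ is the projection of $z$ onto $\{g\le h\}$. This set is the product of the sets (2.7) and the space of the unused coordinates. This proves (i).

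The set (2.7) contains the centre $c_B$ of the block, so $\|z^+|_B-c_B\|\le\|z|_B-c_B\|$. Along an orbit, the components therefore stay in balls about the centres, with square summable radii. If each block is finite dimensional, the product of these balls is compact. The orbit is then relatively compact and weakly convergent, which proves (ii). □

A set $M\subset X$ *sits at the tip* of a finite spiral $B$ if $z|_B$ equals the last tip for all $(z,s)\in M$. For a spiral that has not yet begun, this is no restriction.

**Lemma 2.5.** *Let $\sigma$ be a stage. Consider either a spiral of $\sigma$ whose last turn is complete, or a new spiral whose radius is allowed by Definition 2.1. Let $M$ be a compact set sitting at its tip, and let $\delta>0$. Then one can add the next turn so as to obtain an extension $\sigma'$, an integer $N\ge1$, and a compact set $M'$ sitting at the new tip, such that*
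$$d(U_C^Nx,M')\le\delta\qquad\text{for all }x\in M\text{ and all continuations }C\text{ of }\sigma'.$$

*Proof.* We perform finitely many operations on $M$. Their errors add, because $U_C$ is nonexpansive, so it suffices to make each error arbitrarily small.

First choose the new coordinate $i_l$, and also $i_0$ if the spiral is new. By compactness, coordinates with large index are uniformly small on $M$. Choose unused ones, and replace $M$ by the set obtained by putting them equal to zero. This set sits at the tip in the enlarged block $B$.

Now add the cuts one at a time, each with the current bound as its weight. Let $L$ be the cut just added, let $\tau$ be the resulting stage, and let $t,t'$ be the old and new tips. The segment $[t,t']$ lies in all earlier cuts of $B$. It is normal to the boundary of $L$ and meets $L$ only at $t'$. So the projection of a point of $[t,t']$ onto $\{d(\cdot,L)\le a\}$, for any $a\ge0$, lies again in $[t,t']$. It is therefore also the projection onto the corresponding set (2.7). By Lemma 2.4(i), the condition $z|_B\in[t,t']$ is invariant under $U_\tau$.

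By Lemma 2.4(ii), $\Pi x:=\lim_nU_\tau^nx$ exists for every $x$. It is a fixed point, so its $\ell^2$-component belongs to $L$. Thus $\Pi(M)$ sits at $t'$. The mappings $U_\tau^n$ are nonexpansive, so $\Pi(M)$ is compact and the convergence is uniform on $M$. Choose $n\ge1$ such that $U_\tau^n$ is as close to $\Pi$ on $M$ as required. For any continuation $C$ of $\tau$,
$$\|U_C^nx-U_\tau^nx\|\le\sum_{k=0}^{n-1}\|U_CU_\tau^kx-U_\tau U_\tau^kx\|.$$
By (2.4) and Lemma 2.3(ii), lowering $\varepsilon(\tau)$ makes this sum arbitrarily small, uniformly in $x\in M$ and in $C$. Replace $M$ by $\Pi(M)$ and pass to the next cut. The integer $N$ is the sum of the integers $n$ chosen. □

The last lemma makes the outputs of a method independent of the rest of the construction.

**Lemma 2.6.** *Given a stage $\sigma$, a method, $m\ge1$ and $\eta\in(0,1)$, one can add finitely many screens to obtain an extension $\sigma'$ with the following property. There are an event $\Omega$ with $\mathbb P(\Omega)\ge1-\eta$ and a Borel map $\xi:\Omega\to X$ such that $x_m=\xi$ on $\Omega$ for every continuation of $\sigma'$.*

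*Proof.* We define stages $\sigma_0=\sigma,\sigma_1,\dots$ and simulate the method, answering its $k$-th query $q_k$ by $P_{C_{\sigma_k}}q_k$. Once $\sigma_{k-1}$ is defined, the simulated query $q_k=(z,s)$ is a well-defined random variable.

Let $b$ be the threshold prescribed by Definition 2.1(a) for a screen in the next position. Choose an unused coordinate $i$ so large, and a weight $\varepsilon\le\varepsilon(\sigma_{k-1})$ so small, that
$$z_i+\varepsilon|s|<b \tag{2.8}$$
with probability at least $1-2^{-k-2}\eta$. Add the screen $\{w:w_i\ge b\}$ with weight $\varepsilon$. This defines the list of $\sigma_k$. Put $(\hat z,\hat s)=P_{C_{\sigma_k}}q_k$.

We claim that (2.8) implies $\hat s>0$. Otherwise $\hat s=0$, so $\hat z$ lies in all the cuts, and in particular $\hat z_i\ge b$. Only the new screen involves coordinate $i$, so $(\hat z-e_i,\varepsilon)\in C_{\sigma_k}$. The variational inequality for the projection gives $\hat z_i-z_i+\varepsilon s\le0$, which contradicts (2.8).

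Hence we can choose $\varepsilon(\sigma_k)\le\varepsilon(\sigma_{k-1})$ so small that the event
$$G_k=\{\hat s\ge\varepsilon(\sigma_k)(1+\|\hat z\|)\}$$
has probability at least $1-2^{-k-1}\eta$. By Lemma 2.3(i), on $G_1\cap\dots\cap G_k$ the first $k$ simulated answers are the true answers for every continuation of $\sigma_k$.

The event $G=\bigcap_kG_k$ has probability at least $1-\eta/2$. On $G$, the whole simulation is the true run for the set $C_\infty\in\mathcal C$ defined by the resulting infinite list. For that set $\nu_m$ is almost surely finite. So for some $k$ the event $\Omega=G\cap\{\nu_m\le k\}$ has probability at least $1-\eta$. Take $\sigma'=\sigma_k$. □

## 3. Main results

We begin with the lower bound. It concerns the model problem (2.3), with $U_C$ either of the mappings (2.4). Deviations are measured from $U_C$.

**Theorem 3.1.** *Let $\psi$ be a gauge with $\limsup_{t\to0}\psi(t)/t^2=\infty$, and let $\mathcal M_1,\mathcal M_2,\dots$ be methods for (2.3). There is a set $C\in\mathcal C$, independent of the seed, such that for each $\mathcal M_\mu$, almost surely,*
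$$\{x_n\}\ \text{does not converge in norm}\qquad\text{or}\qquad V_\psi=\infty.$$

*If each $\mathcal M_\mu$ converges in norm almost surely for every member of $\mathcal C$, then $C$ can be chosen so that, in addition, every exact orbit of $U_C$ converges in norm.*

*Proof.* Say that a run *succeeds* if it converges in norm and $V_\psi<\infty$. We first construct a set $C$ on which each method succeeds with probability at most $3/4$.

By Lemma 2.2 there are radii $r_{\mu,j}>0$ such that
$$\sum_{\mu,j}r_{\mu,j}^2\le\frac23,\qquad \sum_j\psi(r_{\mu,j}/4)=\infty\quad\text{for every }\mu. \tag{3.1}$$

Starting from the empty list, we build successive extensions in rounds. Each round is devoted to one method, and each method receives infinitely many rounds. Each method has a clock, initially equal to $1$, and at most one *open* spiral. A round for $\mathcal M_\mu$ has three steps.

*Step 1.* If $\mathcal M_\mu$ has an open spiral, go to Step 2. Otherwise open a new spiral, whose radius $r$ is the first unused number $r_{\mu,j}$. Its *starting time* $n$ is the present value of the clock. Apply Lemma 2.6 to $x_n$ with $\eta=1/16$. A Borel probability measure on $X$ is tight. Hence we obtain an event $\Omega_0$ with $\mathbb P(\Omega_0)\ge7/8$ and a compact set $M$ such that $x_n\in M$ on $\Omega_0$ for every continuation. The data $r,n,\Omega_0$ remain attached to this spiral.

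*Step 2.* Add the next turn of the open spiral, say the $l$-th, by Lemma 2.5 with $\delta=2^{-l}r/4$. Replace $M$ by $M'$, and advance the clock by $N$. Let $m$ be its new value.

The errors of the turns of this spiral have sum at most $r/4$. Thus $d(U_C^{m-n}x_n,M)\le r/4$ on $\Omega_0$, for every continuation $C$. With $e=(e_{i_l},0)$, inequality (2.6) gives
$$\langle U_C^{m-n}x_n,e\rangle\ge r/2\qquad\text{on }\Omega_0. \tag{3.2}$$

*Step 3.* Apply Lemma 2.6 to $x_m$. We obtain an event $\Omega_1$ with $\mathbb P(\Omega_1)\ge7/8$ on which $x_m=\xi$ for every continuation. Put
$$E=\Omega_1\cap\{\langle\xi,e\rangle\le r/4\}.$$
If $\mathbb P(E)\ge3/8$, *close* the spiral; it receives no further cuts. Otherwise leave it open.

Rounds for other methods do not touch the coordinates of this spiral, so $M$ still sits at its tip when the next round for $\mathcal M_\mu$ begins.

Let $C$ be the set defined by the final list. It is a continuation of every stage constructed. Fix $\mu$. There are two cases.

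**Case 1.** *Some spiral of $\mathcal M_\mu$ is never closed.* Let $r$ be its radius, and let $m_l$ be the clock after its $l$-th turn. By Step 3,
$$\mathbb P\big(\langle x_{m_l},(e_{i_l},0)\rangle>r/4\big)\ge\tfrac78-\tfrac38=\tfrac12\qquad\text{for every }l.$$
With probability at least $1/2$, this inequality holds for infinitely many $l$. The indices $i_l$ are distinct, so $\{x_n\}$ is then not relatively compact and does not converge in norm.

**Case 2.** *Every spiral of $\mathcal M_\mu$ is eventually closed.* Then all the radii $r_{\mu,j}$ are used. Let $n_j$ be the starting time of the $j$-th spiral. The clock equals $n_{j+1}>n_j$ when that spiral is closed. Let $E_j$ be the event $E\cap\Omega_0$ of its closing round. Then $\mathbb P(E_j)\ge1/4$, and by (3.2),
$$D(n_j,n_{j+1})\ge r_{\mu,j}/4\qquad\text{on }E_j.$$
Consequently $V_\psi\ge\sum_jw_j\mathbf 1_{E_j}$, where $w_j=\psi(r_{\mu,j}/4)$. For $K>0$, let $T_K=\{V_\psi\le K\}$. Integration over $T_K$ gives, for every $J$,
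$$K\ge\sum_{j\le J}w_j\,\mathbb P(T_K\cap E_j)\ge\Big(\mathbb P(T_K)-\frac34\Big)\sum_{j\le J}w_j.$$
By (3.1), $\mathbb P(T_K)\le3/4$. Letting $K\to\infty$, we obtain $\mathbb P(V_\psi<\infty)\le3/4$.

In both cases the probability of success is at most $3/4$.

To reduce it to zero, enlarge the family before the construction. For each $\mu$ and each dyadic interval $J\subset[0,1]$, include the method that runs $\mathcal M_\mu$ with its seed rescaled to $J$. The enlarged family is countable. For the resulting $C$, the measurable set $S_\mu$ of successful seeds of $\mathcal M_\mu$ satisfies $|S_\mu\cap J|\le\frac34|J|$ for every dyadic $J$. By Lebesgue's density theorem, $|S_\mu|=0$.

Finally, suppose that all the methods converge in norm almost surely for every member of $\mathcal C$. The same is true of the enlarged family, so Case 1 never occurs. Every block is then finite, and Lemma 2.4(ii) gives the last assertion. □

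Next we show that the damping (1.2) reaches the threshold. The spaces, $A$, $C$ and $Q$ are now arbitrary. Strong convergence of such schemes is known; the new assertion is (3.3).

**Theorem 3.2.** *Let $U$ be given by (1.1) with $\gamma\|A\|^2\le1$. Let $x^\dagger=P_\Gamma0$, and let $\{x_n\}$ be generated by (1.2) with $\alpha_n=2/(n+2)$. Put $R=\max\{\|x_1-x^\dagger\|,\|x^\dagger\|\}$. Then $x_n\to x^\dagger$, and there is an absolute constant $K$ such that*
$$\operatorname{Var}_2\le KR^2,\qquad V_2\le KR^2. \tag{3.3}$$

*Proof.* We write $\lesssim$ for an inequality up to an absolute constant. Let $F$ be as in Lemma 2.1, and put
$$\lambda_n=1-\alpha_n,\qquad a_n=\|x_n\|^2,\qquad d_n=\|x_{n+1}-x_n\|^2,\qquad F_n=F(x_n).$$
Since $\|x_{n+1}-x^\dagger\|\le\lambda_n\|x_n-x^\dagger\|+\alpha_n\|x^\dagger\|$, we have $\|x_n-x^\dagger\|\le R$ and $a_n\le4R^2$.

*Step 1: the increments.* Nonexpansiveness gives $d_{n+1}\le\|\lambda_{n+1}x_{n+1}-\lambda_nx_n\|^2$. Using the identity
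$$\|sx-ty\|^2=st\|x-y\|^2+(s-t)(s\|x\|^2-t\|y\|^2),$$
we obtain
$$(n+2)(n+3)d_{n+1}\le n(n+1)d_n+2(\lambda_{n+1}a_{n+1}-\lambda_na_n).$$
Summation yields $\sum_{n\ge2}(n+1)d_n\le d_1+4R^2\le8R^2$. Hence
$$b_n:=(n+2)d_n+\alpha_n^2a_n\quad\text{satisfies}\quad\sum_nb_n\lesssim R^2. \tag{3.4}$$

*Step 2: the values of $F$.* By (2.1), for every $w$,
$$F_{n+1}+\|x_{n+1}-w\|^2\le F(w)+\lambda_n\|x_n-w\|^2+\alpha_n\|w\|^2-\alpha_n\lambda_na_n. \tag{3.5}$$
Taking $w=x^\dagger$ shows that $F_n<\infty$ for $n\ge2$, and that
$$\sum_{k=N+2}^{2N+1}F_k\le3R^2\qquad(N\ge1). \tag{3.6}$$
Moreover,
$$\|x_n-w\|^2-\|x_{n+1}-w\|^2\le2\sqrt{d_n}\,\|x_n-w\|\le\frac{\alpha_n}2\|x_n-w\|^2+(n+2)d_n.$$
Together with (3.5), this gives
$$F_{n+1}+\frac{\alpha_n}{2}\|x_n-w\|^2\le F(w)+\alpha_n(\|w\|^2-a_n)+b_n. \tag{3.7}$$

Average (3.7) over $w=x_{2n}$ and $w=x_{2n+1}$, and sum over $1\le n\le N$. Since $\alpha_n/2\le\alpha_{2n+1}\le\alpha_{2n}$, we get
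$$\sum_{k=2}^{N+1}F_k\le\frac12\sum_{k=2}^{2N+1}F_k+\sum_{k=N+1}^{2N+1}\alpha_ka_k+\sum_nb_n.$$
The middle sum on the right is at most $8R^2$. By (3.4) and (3.6),
$$\sum_{n\ge2}F_n\lesssim R^2. \tag{3.8}$$

*Step 3: the variation.* For $j\ge1$ put
$$W_j=\{n:2^j\le n<2^{j+1}\},\qquad B_j=\sum_{n\in W_j}(b_n+F_n).$$
Then $\sum_jB_j\lesssim R^2$. Choose $k_j\in W_j$ with $b_{k_j}+F_{k_j}\le2^{-j}B_j$, and put $y_j=x_{k_j}$.

If $n<m$ belong to the same $W_j$, then
$$\|x_m-x_n\|^2\le(m-n)\sum_{k=n}^{m-1}d_k\le\sum_{k=n}^{m-1}b_k\le B_j. \tag{3.9}$$
If $i<j$, apply (3.7) with $n=k_i$ and $w=y_j$. Since $2/\alpha_{k_i}\le2^{i+2}$,
$$\|y_i-y_j\|^2\le2(\|y_j\|^2-\|y_i\|^2)+4(B_i+B_j).$$
Thus, for $n\in W_i$ and $m\in W_j$ with $i<j$,
$$\|x_m-x_n\|^2\le6(\|y_j\|^2-\|y_i\|^2)+15(B_i+B_j). \tag{3.10}$$

Now take any partition. A pair beginning at $1$ contributes at most $4R^2$. By (3.9), the pairs lying within a single window contribute at most $\sum b_n$ in total. For the remaining pairs the norm terms in (3.10) telescope, and each $B_j$ occurs at most twice. Hence $\operatorname{Var}_2\lesssim R^2$.

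*Step 4: the deviation and the limit.* For $2\le n<m$, choose $k\in[n,m)$ with $F_k$ least. By (2.2),
$$\begin{aligned}D(n,m)&\le\|x_m-x_k\|+\|x_k-U^{m-n}x_k\|+\|x_k-x_n\|\\&\le\|x_m-x_k\|+\|x_k-x_n\|+\Big(\sum_{i=n}^{m-1}F_i\Big)^{1/2}.\end{aligned}$$
Also $D(1,m)\le2R$. Therefore $V_2\le4R^2+3\operatorname{Var}_2+3\sum_{n\ge2}F_n\lesssim R^2$.

A sequence of finite $2$-variation is Cauchy. Let $x^*$ be the limit. By (3.8) and lower semicontinuity, $F(x^*)=0$, that is, $x^*\in\Gamma$. Finally, (3.7) with $n=k_j$ and $w=x^\dagger$ gives
$$0\le2(\|x^\dagger\|^2-\|y_j\|^2)+4B_j.$$
Letting $j\to\infty$, we obtain $\|x^*\|\le\|x^\dagger\|$. Hence $x^*=x^\dagger$. □

The next theorem covers all parameters in (1.1), as well as the Douglas–Rachford mapping.

**Theorem 3.3.** *Let $U$ be a nonexpansive mapping on a Hilbert space $H$, with $\operatorname{Fix}U\ne\emptyset$. Let $x_1\in H$ and $R=d(x_1,\operatorname{Fix}U)$. Fix integers $1=n_1<n_2<\cdots$ with $n_{j+1}\ge2n_j$. Put $K_1=H$ and define*
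$$y_j=P_{K_j}x_1,\qquad x_n=U^{n-n_j}y_j\quad(n_j\le n<n_{j+1}),$$
$$K_{j+1}=\{z\in K_j:\|z-v_j\|\le\|z-y_j\|\},$$
*where $v_j$ is the first point farthest from $y_j$ among $U^ky_j$, $1\le k\le n_{j+1}-n_j$. Then $x_n\to P_{\operatorname{Fix}U}x_1$ and $V_2\le81R^2$.*

*Proof.* The sets $K_j$ are closed, convex and decreasing, and they contain $\operatorname{Fix}U$. Hence $a_j:=\|y_j-x_1\|^2\le R^2$, and
$$\|y_j-y_i\|^2\le a_j-a_i\qquad(i<j). \tag{3.11}$$
Put $\delta_j=\|v_j-y_j\|$. Since $y_{j+1}\in K_{j+1}$, we have $\delta_j\le2\|y_{j+1}-y_j\|$. Therefore $\sum\delta_j^2\le4R^2$.

By (3.11), $\{y_j\}$ converges. Its limit is a fixed point, because $\|Uy_j-y_j\|\le\delta_j$. It lies within distance $R$ of $x_1$, so it equals $P_{\operatorname{Fix}U}x_1$. Since $\|x_n-y_j\|\le\delta_j$ for $n_j\le n<n_{j+1}$, the whole sequence has the same limit.

If $n$ and $m$ lie in the same interval $[n_j,n_{j+1})$, then $D(n,m)=0$. Suppose that they lie in the $i$-th and $j$-th intervals, with $i<j$. Then $m-n<n_{j+1}\le2(n_{j+1}-n_j)$. By nonexpansiveness, $\|U^{m-n}y_j-y_j\|\le2\delta_j$. Thus
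$$D(n,m)\le\|x_m-y_j\|+\|y_j-U^{m-n}y_j\|+\|y_j-x_n\|\le3\delta_j+\delta_i+\|y_j-y_i\|.$$
Along a partition, each index occurs at most once as $i$ and at most once as $j$. Minkowski's inequality and (3.11) give $V_2^{1/2}\le6R+2R+R=9R$. □

We can now answer the Question.

**Corollary 3.4.** *Consider the model problem (2.3), either mapping (2.4), and a gauge $\psi$. The following are equivalent.*

(a) *$\psi(t)=O(t^2)$ as $t\to0$.*

(b) *Some deterministic method, using one projection onto $C$ per step, converges in norm to a fixed point of $U_C$ with $V_\psi<\infty$, for every $C\in\mathcal C$.*

(c) *Some method has, for every $C\in\mathcal C$, positive probability of converging in norm with $V_\psi<\infty$.*

*Proof.* Assume (a), and use the method of Theorem 3.3. All the numbers $D(n,m)$ lie in $[0,9R]$, and $\psi(t)/t^2$ is bounded on $(0,9R]$. This gives (b). Clearly (b) implies (c), and (c) implies (a) by Theorem 3.1. □

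**Corollary 3.5.** *Consider a method for (2.3) of the form $x_{n+1}=U_C(x_n+v_n)+w_n$. Suppose that $\sum(\|v_n\|+\|w_n\|)<\infty$ almost surely for every $C\in\mathcal C$; the sum may depend on $C$ and on the seed. Then there is $C\in\mathcal C$ for which $\{x_n\}$ almost surely fails to converge in norm.*

*Proof.* We have $V_1\le\sum(\|v_n\|+\|w_n\|)$. Apply Theorem 3.1 with $\psi(t)=t$. □

The last corollary does not refer to any basic iteration.

**Corollary 3.6.** *Let $1\le p<2$. Suppose that a method for (2.3) converges in norm to a point of $\Gamma$, almost surely, for every $C\in\mathcal C$. Then for some $C\in\mathcal C$ its output almost surely has $\operatorname{Var}_p=\infty$. In particular, no method can guarantee convergence to a solution along a path of finite length.*

*Proof.* Take $U_C(z,s)=P_C(z,0)$. Almost surely, $\|x_k-U_Cx_k\|\to0$. With one extra query per output, we obtain a method whose output $\{x_n'\}$ is a subsequence of $\{x_k\}$ satisfying $\|x'_n-U_Cx'_n\|\le2^{-n}$. For this subsequence,
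$$D(n,m)\le\|x'_m-U_C^{m-n}x'_m\|+\|x'_m-x'_n\|\le m2^{-m}+\|x'_m-x'_n\|.$$
So finite $p$-variation of $\{x_k\}$ implies $V_p<\infty$ for $\{x'_n\}$. Since $\{x_n'\}$ converges in norm almost surely, Theorem 3.1 gives the result. □

**Remark 3.1.** Metric projections satisfy the hypotheses imposed on the mappings in [11, 15]. Theorem 3.1 therefore limits every modification intended for those larger classes that accesses the mappings by evaluation. Our upper bounds are proved only for the single-valued nonexpansive mappings specified in Theorems 3.2 and 3.3. The set in Theorem 3.1 depends on the given family of methods, and we make no claim for explicitly known constraints such as the positive cone.
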